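\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newenvironment{proof}{\noindent{\bf Proof} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\overline}
\newcommand{\ul}{\underline}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Global Convergence of Gradient Descent for Transformers Whose Vocabulary Exceeds the Embedding Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The last layer of a Transformer language model maps $d$ features to a vocabulary of size $N\gg d$. The output then has rank at most $d$, the training loss generally cannot reach zero, and the inequality on which the usual convergence proofs rest is false. In this paper, we prove that gradient descent nevertheless finds the global minimum of the squared loss, namely the best rank-$d$ approximation of the labels. The Transformer may have any depth, and its last feedforward network has polynomial width. All weights are trained with one learning rate, from random initialization at the standard scale and without added noise. For an orthogonally initialized unembedding, or a Gaussian one with a large vocabulary, convergence is linear and takes polynomially many steps, and a lower bound matches the rate up to a constant factor. For a Gaussian unembedding with any $N\ge4d$, we prove convergence to the global minimum for analytic activations. The rate is set by a spectral gap of the labels, and not by the smallest singular value of the attention output. In a single-layer model, residual connections keep the required width polynomial whatever the attention pattern is.
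\end{abstract}

\begin{IEEEkeywords}
Transformer, unembedding layer, residual connections, global convergence, low-rank approximation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{ransformers} \cite{vaswani} are the standard architecture for sequence modeling, and they are trained by gradient methods on a nonconvex loss. In language models the output dimension is much larger than the embedding dimension. For example, GPT-2 (small) \cite{gpt2} has $d=768$ and $N=50257$. The resulting rank constraint is known as the softmax bottleneck \cite{yang}. Its effect on training is under debate. Godey and Artzi \cite{godey} report that the last layer removes $95$--$99\%$ of the gradient norm and argue that this impedes optimization, while Murugan \cite{murugan} questions that conclusion.

A growing literature proves convergence of gradient methods for shallow \cite{wu,song,arda} and deep \cite{gao,barboni} Transformers, largely by extending tools for wide feedforward networks \cite{jacot,du,nm,nguyen}. As far as we know, none of these results covers a trained unembedding whose rank limits the attainable loss. Such a limit is better understood for linear models. Their local minima are global \cite{baldi,zhu}, gradient flow generically reaches a minimizer of some fixed rank \cite{bah}, and rates are known for matrix factorization from small or unbalanced initializations \cite{ye,jiang,ward}. For a bigram embedding model with cross-entropy loss and $\sqrt N\lesssim d<N$, Choi, Wang and Huang \cite{choi} show that perturbed gradient descent attains a constant fraction of the possible prediction gain.

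Our starting point is the work of Qin, Zhou, Jiang and Zhu \cite{qin}. They study a Transformer layer with attention, a feedforward network, residual connections and an unembedding $W_U\in\R^{d\times N}$. They prove local linear convergence to zero loss and relate the rate to the singular values of the attention output. Their discussion of residual connections \cite[Sec.~III-B]{qin} takes $N\ge4d$, which is the case of practical interest. However, the last step of their proof uses
\begin{equation}\label{eq:false}
\|RW_U^\top\|_F\ge\sigma_{\min}(W_U)\|R\|_F
\end{equation}
for the prediction error $R$, and this requires $N\le d$. For $N>d$, the loss cannot tend to zero once the labels have rank above $d$. Linearizing the model at initialization does not help either, because the linearized model never fits the part of the labels that is orthogonal to both the initial features and the initial unembedding. The row space of $W_U$ has to travel a long way, through a landscape with many saddle points. Whether gradient descent completes this journey, and how fast, is the question studied here.

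{\bf Our contribution:} We prove that gradient descent converges from random initialization to the global minimum when $N>d$. Theorem~\ref{thm:main} gives polynomial bounds on the width and the number of steps. It also describes the trajectory: the unembedding performs subspace iteration on the Gram matrix of the labels. Theorem~\ref{thm:gauss} establishes global convergence for arbitrary labels throughout the Gaussian regime $N\ge4d$ of \cite{qin}. Proposition~\ref{prop:res} shows that a residual connection supplies the nondegeneracy that the analysis needs, for every attention pattern.

Several ideas come from earlier work. We control the hidden weights as in \cite{du,nm,nguyen}. Eliminating fast variables is the idea behind variable projection \cite{golub} and two-timescale analyses \cite{marion,varpro}, although here the two timescales come from the width and are not imposed. The reduced dynamics are an anisotropic form of Oja's flow \cite{oja,yan}, and their approximate conservation law is related to balancedness \cite{balance}. We also use the \L ojasiewicz length argument \cite{absil} and the saddle avoidance argument of \cite{lee}. The main technical work is a weighted comparison with subspace iteration that tolerates a Gaussian unembedding, and a polynomial bound on the length of the whole trajectory. The latter keeps the nonlinear layers under control however long the iterates stay near a saddle.

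\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A(i,:)$ for a row of $A$. The matrix $(A;B)$ stacks $A$ on top of $B$. The letters $c$ and $C$ denote positive constants that depend only on the activation function and may change from line to line.

\section{Problem Setting}

We are given inputs $X_p\in\R^{M\times d}$ and labels $Y_p\in\R^{M\times N}$ for $p=1,\dots,P$, where $N>d$. Let $n=MP$ and $Y=(Y_1;\dots;Y_P)\in\R^{n\times N}$. The stacked output of the model is
\begin{equation}\label{eq:model}
F_\theta=\big(\phi(Z(\xi)W_1)W_2+\beta Z(\xi)\big)W_U,\qquad\theta=(\xi,W_1,W_2,W_U).
\end{equation}
Its components are the following.
\begin{itemize}
\item \textbf{Self-Attention Mechanism}: $Z(\xi)\in\R^{n\times d}$ is the output of the last attention sublayer, and $\xi$ collects all the weights on which it depends. In the single-layer model of \cite{qin}, $\xi=(W_Q,W_K,W_V)$ and $Z$ stacks the matrices
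\begin{equation}\label{eq:attn}
\operatorname{softmax}\big(X_pW_QW_K^\top X_p^\top/\sqrt{d_{QK}}\big)X_pW_V+\beta X_p .
\end{equation}
Our theorems also allow $Z$ to be computed by many layers, with several heads, masks and normalization.
\item \textbf{Feedforward Network}: The last feedforward network has weights $W_1\in\R^{d\times d_1}$ and $W_2\in\R^{d_1\times d}$, and an entrywise activation $\phi$.
\item \textbf{Residual Connections}: The coefficient $\beta\in[0,1]$ weights the residual connections. The usual model has $\beta=1$.
\item \textbf{Unembedding Layer}: $W_U\in\R^{d\times N}$ is trained together with the other weights.
\end{itemize}
The training objective is $L(\theta)=\frac12\|F_\theta-Y\|_F^2$. Let $s_1\ge\dots\ge s_N\ge0$ be the eigenvalues of $S=Y^\top Y$. Since $F_\theta$ has rank at most $d$, the Eckart--Young theorem gives
\[
L(\theta)\ge L_\star:=\tfrac12\textstyle\sum_{i>d}s_i\qquad\text{for all }\theta .
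\]

\section{Convergence Analysis}

We analyze vanilla gradient descent (GD), $\theta^{(t+1)}=\theta^{(t)}-\mu\nabla L(\theta^{(t)})$, with gradients computed by backpropagation. They are listed in Appendix~\ref{app:grad}.

\begin{assum}[Activation]\label{as:act}
Either $\phi$ is the ReLU, with $\phi'(0)=0$, or $\phi$ has a bounded and Lipschitz derivative.
\end{assum}

\begin{assum}[Lower layers]\label{as:low}
On the unit ball around $\xi^{(0)}$, we have $\|Z\|_F\le B$, the map $Z$ is $B$-Lipschitz, and its backpropagation Jacobian has norm at most $B$. Moreover, the extreme eigenvalues $\lambda\le\Lambda$ of
\[
\Sigma=\mathbb E_{w\sim\mathcal N(0,I_d/d)}\big[\phi(Z(\xi^{(0)})w)\,\phi(Z(\xi^{(0)})w)^\top\big]\in\R^{n\times n}
\]
satisfy $\lambda>0$.
\end{assum}

The usual Transformer layers always admit a finite $B$. For the ReLU, $\lambda>0$ whenever no two rows of $Z(\xi^{(0)})$ are parallel, and Section~\ref{sec:res} makes this quantitative.

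We condition on $\xi^{(0)}$ and draw the other weights independently. The entries of $W_1^{(0)}$ and $W_2^{(0)}$ are independent $\mathcal N(0,1/d)$ and $\mathcal N(0,1/d_1)$ variables, as in LeCun initialization. For any $\gamma>0$ and a standard Gaussian matrix $\Omega\in\R^{N\times d}$, we consider
\[
\text{(G)}\quad W_U^{(0)}=\gamma\,\Omega^\top/\sqrt N,\qquad\qquad
\text{(O)}\quad W_U^{(0)}=\gamma\,(\Omega^\top\Omega)^{-1/2}\Omega^\top .
\]
Thus (G) with $\gamma^2=N/d$ is LeCun initialization, and (O) is orthogonal initialization. We fix a failure probability $\delta\in(0,\frac12]$ and a learning rate
\begin{equation}\label{eq:step}
0<\mu\le\frac1{10\gamma^2\Lambda d_1}.
\end{equation}
With a sufficiently large absolute constant $C_0$, define
\[
Q=n+N+B+\gamma+\gamma^{-1}+\|Y\|_F+\lambda^{-1}+\delta^{-1},\qquad K=C_0\,\frac{d+\log(N/\delta)}{\delta}.
\]
Let $\Pi_t$ and $\Pi_t^\circ$ be the orthogonal projectors onto the row spaces of $W_U^{(t)}$ and $W_U^{(0)}(I+\mu S/\gamma^2)^t$. The second row space is the result of $t$ steps of subspace iteration.

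\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:act} and~\ref{as:low} and \eqref{eq:step} hold. Suppose that $\Delta=s_d-s_{d+1}>0$, and let $\kappa=s_1/\Delta$ and $\varepsilon\in(0,\frac12]$. Use either initialization (O) with any $N>d$, or initialization (G) with $N\ge C\varepsilon^{-2}\kappa^2K^7\log^2N$. If
\[
d_1\ge\big(Q(1+\Delta^{-1})/\varepsilon\big)^C,
\]
then with probability at least $1-\delta$ the iterates converge to a global minimizer of $L$, and for all $t\ge0$,
\begin{equation}\label{eq:rate}
L(\theta^{(t)})-L_\star\le Q^C\exp\Big(-\frac{\mu\Delta}{\gamma^2}\,t\Big),\qquad\|\Pi_t-\Pi_t^\circ\|_F\le\varepsilon .
\end{equation}
On the same event,
\begin{equation}\label{eq:lower}
L(\theta^{(t)})-L_\star\le\frac{\Delta\varepsilon^2}4\quad\text{implies}\quad t\ge\frac{\gamma^2}{\mu\Delta}\log\frac1{2K\varepsilon}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For convergence alone one can take $\varepsilon=\frac12$, so the width does not depend on the target accuracy. At the largest learning rate in \eqref{eq:step}, excess loss $\varepsilon'$ is reached within $\lceil10\gamma^4\Lambda d_1\Delta^{-1}\log(Q^C/\varepsilon')\rceil$ steps. If $Y$ has rank exactly $d$, then $L_\star=0$ and the model interpolates. By \eqref{eq:lower}, the time scale $\gamma^2/(\mu\Delta)$ cannot be improved. In particular, for learning rates satisfying \eqref{eq:step}, the number of steps grows at least linearly with $d_1$. The bottleneck therefore has a cost in time, but it does not stop GD short of the optimum.

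The mechanism is as follows. The wide feedforward network quickly fits the part of $Y$ that the current unembedding can express. The remaining error lies in the kernel of $W_U$ and sends no gradient to the other layers, which is why \eqref{eq:false} fails. That error does rotate $W_U$, and the feedforward network follows the rotation.

\subsection{Global Minimum}

We next remove the large-vocabulary condition on (G), and we allow $s_d=s_{d+1}$. Let $\Delta_0$ be the minimum of $1$ and the distances between distinct eigenvalues of $S$. It is positive for every $Y$.

\begin{theorem}\label{thm:gauss}
Let $\phi$ satisfy Assumption~\ref{as:act}, let $\phi$ and $Z$ be real analytic, and use initialization (G) with $N\ge4d$. Fix any labels $Y$, a width $d_1$, and a learning rate $\mu$ outside a finite exceptional set. For almost every $\xi^{(0)}$ at which Assumption~\ref{as:low}, \eqref{eq:step} and $d_1\ge(Q/\Delta_0)^C$ hold, the following is true with probability at least $1-\delta-2e^{-N/32}$. The iterates converge to a global minimizer of $L$, and there is a finite $t_0$ such that
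\[
L(\theta^{(t)})-L_\star\le Q^C\big(1-\mu\Delta_0^2/Q^C\big)^{t-t_0}\qquad\text{for all }t\ge t_0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. The theorem applies to softmax Transformers with GELU, SiLU or softplus activations. Its width is polynomial, but we do not bound $t_0$.

\subsection{The Role of Residual Connections}\label{sec:res}

For a given learning rate, the exponent in \eqref{eq:rate} and the path $\Pi_t^\circ$ involve neither the attention weights nor $\beta$. Poor conditioning of the attention output matters through $\lambda$, which determines the width. The next result makes quantitative the observation of \cite{qin} that residual connections counteract rank collapse \cite{dong,noci}.

\begin{prop}\label{prop:res}
Consider the single-layer model \eqref{eq:attn} with the ReLU and $\beta>0$. Suppose that the $n\ge2$ input tokens have norm $\sqrt d$, and that the angle between any two of them has sine at least $\vartheta>0$. Fix arbitrary $W_Q^{(0)}$ and $W_K^{(0)}$, and let $W_V^{(0)}$ have independent $\mathcal N(0,1/d)$ entries. Then $\lambda\ge(\beta\vartheta\delta/(2n))^C$ with probability at least $1-\delta$.
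\end{prop}

The proof is in Appendix~\ref{app:res}. In this model $B$ is polynomial in $n$, $d$ and the norms of the initial attention weights. Hence the width and the number of steps in Theorem~\ref{thm:main} are polynomial in explicit parameters of the problem, even for uniform or saturated attention.

No such statement holds for $\beta=0$. If $W_Q^{(0)}=W_K^{(0)}=0$, both matrices remain zero and the output is constant along each sequence. For labels with mean zero in each sequence, the loss then never falls below $\frac12\|Y\|_F^2$, at any width.

\section{Conclusion}

We have shown that GD trains a Transformer with $N>d$ to the global minimum of the squared loss, although that minimum is generally positive and out of reach of the linearized model. A spectral gap of the labels governs the rate, and residual connections control the width.

The analysis has limits. The polynomial bounds are large and have not been optimized. They are obtained by widening the last feedforward network while the lower layers keep their size, and in this regime the attention weights move little. The cross-entropy loss is not covered. A polynomial bound on $t_0$ in Theorem~\ref{thm:gauss} remains open.

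\appendices

\section{Gradient Derivations}\label{app:grad}

Let $\psi=(W_1,\xi)$, $\Phi=\phi(ZW_1)$ and $h=\mu/\gamma^2$. Define
\[
U=W_U^\top/\gamma,\quad G=U^\top U,\quad\Pi=UG^{-1}U^\top,\quad H=\gamma(\Phi W_2+\beta Z),\quad D=H-YUG^{-1}.
\]
Thus $D$ is the deviation of the features from the best features for the current unembedding. The error $R=HU^\top-Y$ satisfies
\begin{equation}\label{eq:split}
R=DU^\top-Y(I-\Pi),\qquad RU=DG,\qquad L=\tfrac12\|DU^\top\|_F^2+f(U),
\end{equation}
where $f(U)=\frac12\tr(S(I-\Pi))$. Write $z_i=Z(i,:)$ and $J_i=W_1\diag(\phi'(z_iW_1))W_2$. Then
\begin{equation}\label{eq:grads}
\nabla_{W_2}L=\gamma\Phi^\top DG,\quad
\nabla_{W_1}L=\gamma Z^\top\big(\phi'(ZW_1)\odot(DGW_2^\top)\big),\quad
\nabla_{z_i}L=\gamma(DG)(i,:)(J_i^\top+\beta I).
\end{equation}
We mark the next iterate by a superscript $+$. The unembedding update is $U^+=U-hR^\top H$, and by \eqref{eq:split} this is
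\begin{equation}\label{eq:U}
U^+=U+h(I-\Pi)SUG^{-1}+h\Xi,\qquad\Xi=(I-\Pi)Y^\top D-UD^\top H .
\end{equation}

\section{Reduction to the Dynamics of the Unembedding}

In all proofs, the exponent in the hypothesis on $d_1$ is chosen last. Each quantity of the form $Q^Cd_1^{-c}$ that occurs is therefore as small as needed. Let
\[
\mathcal B=\big\{(\psi,W_2):\ \|\psi-\psi^{(0)}\|\le d_1^{-1/2},\ \|W_2-W_2^{(0)}\|_F\le d_1^{-1/4}\big\}.
\]

\begin{lemma}\label{lem:init}
Let $d_1\ge Q^C$. With probability at least $1-\delta/2$, we have $\|H_0\|_F\le Q^C$, and on $\mathcal B$:
\begin{itemize}
\item[(a)] the eigenvalues of $\Phi\Phi^\top$ lie in $[\lambda d_1/2,\,2\Lambda d_1]$, where $\Lambda\le Q^C$;
\item[(b)] for fixed $W_2$, the map $\psi\mapsto H$ is $Q^Cd_1^{1/2}$-Lipschitz;
\item[(c)] $\|\nabla_\psi L\|\le Q^Cd_1^{2/5}\|DG\|_F$.
\end{itemize}
\end{lemma}

\begin{proof}
The activation grows at most linearly, so $\Lambda\le Q^C$. At initialization the columns of $\Phi$ are independent, and $W_2$ is centered and independent of $W_1$. Hence each of
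\[
d_1^{-1/2}\|W_1\|_F,\quad\|W_2\|_F,\quad\|\Phi W_2\|_F,\quad\|J_i\|_F,\quad d_1^{1/2}\|\Phi\Phi^\top/d_1-\Sigma\|_F
\]
has second moment at most $Q^C$. By Markov's inequality, all of them are at most $Q^C$ except with probability $\delta/6$. By Gaussian tail bounds, all rows of $W_2^{(0)}$ have norm at most $Q^Cd_1^{-9/20}$ except with probability $\delta/6$. For the ReLU, the entries of $z_i^{(0)}W_1^{(0)}$ are Gaussian with variance $2\Sigma(i,i)\ge2\lambda$. So, except with probability $\delta/6$, at most $Q^Cd_1^{2/3}$ entries of $Z^{(0)}W_1^{(0)}$ lie in $[-d_1^{-1/3},d_1^{-1/3}]$.

Assume these events. On $\mathcal B$ we have $\|ZW_1-Z^{(0)}W_1^{(0)}\|_F\le Q^C$. Thus $\|\Phi-\Phi_0\|_F\le Q^C$, which gives (a). The norm bounds on $W_1$ and $W_2$ give (b).

For (c), we first note that
\[
\|\phi'(z_iW_1)-\phi'(z_i^{(0)}W_1^{(0)})\|\le Q^Cd_1^{1/3}.
\]
This is clear if $\phi'$ is Lipschitz. For the ReLU, $\phi'$ changes only at entries that started within $d_1^{-1/3}$ of zero or moved by more than $d_1^{-1/3}$, and there are at most $Q^Cd_1^{2/3}$ entries of each kind. Now replace $W_1$, then $W_2$, then the diagonal factor of $J_i$ by its initial value. This gives
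\[
\|J_i\|\le Q^C\big(1+d_1^{1/2-1/4}+d_1^{1/2+1/3-9/20}\big)\le Q^Cd_1^{2/5},
\]
and (c) follows from \eqref{eq:grads} and Assumption~\ref{as:low}.
\end{proof}

From now on we assume the event of Lemma~\ref{lem:init}, and that the singular values of $U_0$ lie in $[\frac14,2]$. Fix $b=Q^C\ge1$ such that $\|Y\|_F\le b$ and $\|D_0\|_F\le b$. Define
\[
g_t=\|(I-\Pi_t)S\Pi_t\|_F,\qquad u_t=b\|D_t\|_F,\qquad\ell_t=h\sum_{k<t}g_k,\qquad\omega=\frac{\mu\gamma^2\lambda d_1}{256},\qquad\nu=\frac{b^2h}{\omega}.
\]
Then $s_1,g_t,u_0\le b^2$ and $\omega\le\frac12$. Also $h\le b^2h\le\nu\le Q^C/d_1$. The small number $\nu$ is the ratio of the two timescales.

\begin{lemma}\label{lem:red}
Let $d_1\ge Q^C$. If $\ell_t\le d_1^{1/20}$, then for every $k\le t$,
\begin{gather}
\|\Xi_k\|_F\le Cu_k,\qquad\|U_{k+1}-U_k\|_F\le Ch(g_k+u_k),\label{eq:r1}\\
(\psi^{(k+1)},W_2^{(k+1)})\in\mathcal B,\qquad\|G_{k+1}-G_0\|\le d_1^{-1/2},\label{eq:r2}\\
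u_{k+1}\le(1-\omega)u_k+Cb^2hg_k,\qquad u_{k+1}\le b^2.\label{eq:r3}
\end{gather}
If $\ell_t\le d_1^{1/20}$ for all $t$, then $\sum_t(g_t+u_t)<\infty$ and $\theta^{(t)}$ converges.
\end{lemma}

\begin{proof}
Assume the three statements for $k<t$. Up to time $t$, the spectrum of $G$ then lies in $[\frac1{32},5]$ and $\|H\|_F\le Cb$. So \eqref{eq:U} gives \eqref{eq:r1} for $k=t$.

Summing \eqref{eq:r3} over $k<t$ gives $\omega\sum_{k\le t}u_k\le u_0+Cb^2\ell_t$. Therefore
\begin{equation}\label{eq:sum}
h\sum_{k\le t}u_k\le C\nu(1+\ell_t)\le Q^Cd_1^{-19/20}.
\end{equation}
By Lemma~\ref{lem:init} and \eqref{eq:grads}, the paths of $\psi$ and $W_2$ up to time $t+1$ have lengths at most $Q^Cd_1^{2/5-19/20}\le d_1^{-1/2}$ and $Q^Cd_1^{1/2-19/20}\le d_1^{-1/4}$, respectively. Since $U^\top(I-\Pi)=0$,
\[
G^+-G=h(U^\top\Xi+\Xi^\top U)+(U^+-U)^\top(U^+-U).
\]
This matrix has norm at most $Chu+C\nu hg$. Summing over $k\le t$ gives $\|G_{t+1}-G_0\|\le C\nu(1+\ell_t)\le d_1^{-1/2}$, which proves \eqref{eq:r2}.

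At step $t$, update $W_2$ first and $\psi$ second. We obtain $H^+=H-\mu\gamma^2\Phi\Phi^\top DG+E$, where by Lemma~\ref{lem:init}(b) and (c),
\[
\|E\|_F\le\mu Q^Cd_1^{9/10}\|D\|_F\le\omega\|D\|_F .
\]
The operator $D\mapsto\mu\gamma^2\Phi\Phi^\top DG$ is self-adjoint, and its spectrum lies in $[4\omega,1]$ by \eqref{eq:step}. The map $U\mapsto UG^{-1}$ is $C$-Lipschitz on the segment from $U$ to $U^+$, because this segment has length at most $C\nu$. Hence
\[
u^+\le(1-3\omega)u+Cb^2h(g+u).
\]
Since $b^2h=\nu\omega$ and $g,u\le b^2$, both parts of \eqref{eq:r3} follow. The last assertion of the lemma follows from \eqref{eq:sum}, \eqref{eq:r1} and the length bounds above.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Rotating the output coordinates preserves the law of $\Omega$, so we may assume that $S=\diag(s_1,\dots,s_N)$. Let $A=I+hS=\diag(a_1,\dots,a_N)$. For an $N\times d$ matrix $U$, let $\ol U$ denote its first $d$ rows and $\ul U$ the remaining rows, indexed by $i>d$. For $A$ and $S$, the same marks denote the two diagonal blocks. We describe the actual and the ideal subspace by
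\[
T_t=\ul U_t\ol U_t^{-1},\qquad T_t^\circ=\ul A^tT_0\ol A^{-t}.
\]
Thus $\Pi_t$ and $\Pi_t^\circ$ project onto the ranges of $(I;T_t)$ and $(I;T_t^\circ)$. Under both initializations, $T_0=\ul\Omega\,\ol\Omega^{-1}$. Let $\Pi_\star$ project onto the range of $(I;0)$. Put $\tau_t=h\Delta t$ and $q=a_{d+1}/a_d$. Since $1\le a_i\le1+\nu$,
\[
e^{-h\Delta}\le q\le e^{-7h\Delta/8}.
\]

\noindent\textbf{Step I: The initial subspace.}
Let $k_0=C(d+\log(N/\delta))$, and take $C_0$ large enough that $K\ge8k_0$. By Lemma~\ref{lem:gaussian} and a union bound, the following hold with probability at least $1-\delta/2$:
\begin{itemize}
\item[(i)] $\|\ol\Omega\|^2\le k_0$, and every row of $T_0$ has norm at most $K$;
\item[(ii)] $\sum_{i=d+1}^{d+l}\Omega(i,:)^\top\Omega(i,:)\succeq\frac{l-k_0}4I$ for $1\le l\le N-d$;
\item[(iii)] the singular values of $\Omega/\sqrt N$ are within $\sqrt{K/N}$ of $1$;
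\item[(iv)] $|T_0(d+1,d)|\ge1/K$.
\end{itemize}
For (i), we use $\|\Omega(i,:)\|^2\le k_0$ and $\|\ol\Omega^{-1}\|\le C\sqrt d/\delta$. Statement (ii) is trivial for $l\le k_0$, and for larger $l$ the block in question has smallest singular value at least $\sqrt l/2$. For (iv), given $\ol\Omega$, the entry is a centered Gaussian of variance at least $\|\ol\Omega\|^{-2}$.

Let $\eta=\|G_0-I\|+d_1^{-1/2}$. The first term is zero under (O), and at most $3\sqrt{K/N}$ under (G). So the hypotheses give
\begin{equation}\label{eq:eta}
\eta\le\frac{c\,\varepsilon}{\kappa K^3\log N},
\end{equation}
with $c$ as small as we wish. In particular, the singular values of $U_0$ lie in $[\frac14,2]$.

\medskip\noindent\textbf{Step II: A well-conditioned basis of the ideal subspace.}
The columns of $T_t^\circ$ decay at different rates, and we rescale them to compensate. Define
\[
m_t=\Big(\sum_{i\ge d}a_i^{2t}\Big)^{1/2},\qquad w_i(t)=\frac{a_i^{2t}}{m_t^2}\quad(i\ge d),\qquad\rho_t=\diag\big(\min\{1,a_j^t/m_t\}\big)_{j\le d}.
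\]
The weights $w_i$ are nonincreasing in $i$ and sum to one. Moreover,
\begin{equation}\label{eq:m}
a_d^t\le m_t\le\sqrt Na_d^t,\qquad1\le m_{t+1}/m_t\le a_d,\qquad N^{-1/2}I\preceq\rho_t\preceq I .
\end{equation}
Let $\wh T_t=T_t\rho_t$ and $V_t=(\rho_t;\wh T_t)$, and define $\wh T_t^\circ$ and $V_t^\circ$ likewise from $T_t^\circ$. We claim that for all $t$,
\begin{equation}\label{eq:cond}
K^{-1/2}\le\sigma_{\min}(V_t^\circ)\le\|V_t^\circ\|\le2K .
\end{equation}
Row $i$ of $\wh T_t^\circ$ equals $\sqrt{w_i}\,T_0(i,:)J$, where $J=\diag(\min\{1,m_t/a_j^t\})_{j\le d}$. With (i), this gives the upper bound.

If $w_d\ge1/(4k_0)$, the lower bound follows from $\rho_t^2\succeq w_dI$. Otherwise, set $w_{N+1}=0$. Summation by parts and (ii) give
\[
\sum_{i>d}w_i\,\Omega(i,:)^\top\Omega(i,:)\succeq\sum_{l=1}^{N-d}(w_{d+l}-w_{d+l+1})\frac{l-k_0}4\,I=\frac{1-w_d-k_0w_{d+1}}4\,I\succeq\frac18I .
\]
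By (i), it follows that $V_t^{\circ\top}V_t^\circ\succeq\rho_t^2+J^2/(8k_0)$. In each diagonal position, one of $\rho_t$ and $J$ equals $1$. This proves \eqref{eq:cond}.

\medskip\noindent\textbf{Step III: Comparison with subspace iteration.}
We prove by induction that $\ol U_t$ is invertible and
\begin{equation}\label{eq:ind}
\|\wh T_t-\wh T_t^\circ\|_F\le\frac{\varepsilon}{2\sqrt K},\qquad\|T_t\|_F\le2KNe^{-\tau_t/2}.
\end{equation}
This holds for $t=0$. Assume it at all times $k<t$.

Since $(I-\Pi_\star)S\Pi_\star=0$, Lemma~\ref{lem:proj} gives $g_k\le2s_1\|\Pi_k-\Pi_\star\|_F\le Q^Ce^{-\tau_k/2}$. Hence $\ell_t\le Q^C/\Delta\le d_1^{1/20}$, and Lemma~\ref{lem:red} applies. In particular $\|G_k-I\|\le\eta$. As $h\Delta\le\nu\omega$, iterating \eqref{eq:r3} gives
\begin{equation}\label{eq:u}
u_k\le b^2e^{-\omega k}+Q^C\nu e^{-\tau_k/2}.
\end{equation}

Consider a step $k<t$, and drop the time index. From $U\ol U^{-1}=(I;T)$ we get $\|\ol U^{-1}\|\le Q^C$. By \eqref{eq:r1}, $\ol U^+$ is invertible and $\|(\ol U^+)^{-1}-\ol U^{-1}\|\le Q^Ch$. We have the identities
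\[
T^+-T=[-T,\ I](U^+-U)(\ol U^+)^{-1},\qquad[-T,\ I](I-\Pi)SU=(\ul ST-T\ol S)\ol U,
\]
as well as $\ul AT\ol A^{-1}=T+h(\ul ST-T\ol S)\ol A^{-1}$. Substituting \eqref{eq:U} yields
\begin{equation}\label{eq:T}
T^+=\ul AT\ol A^{-1}+h(\ul ST-T\ol S)\ol U(G^{-1}-I)\ol U^{-1}+E_k,
\end{equation}
where, by \eqref{eq:ind} and \eqref{eq:u},
\begin{equation}\label{eq:E}
\|E_k\|_F\le Q^Ch(u_k+h\|T_k\|_F)\le Q^Ch\big(e^{-\omega k}+\nu e^{-\tau_k/2}\big).
\end{equation}

Apart from $E_k$, equation \eqref{eq:T} does not mix the rows of $T$. It reads
\[
\wh T_{k+1}(i,:)=\wh T_k(i,:)\Gamma_{i,k}+E_k(i,:)\rho_{k+1},\qquad\text{while}\qquad\wh T_{k+1}^\circ(i,:)=\wh T_k^\circ(i,:)\Gamma_{i,k}^\circ .
\]
Here, with $\Theta_k=\ol U_k^{-1}\rho_k$,
\[
\Gamma_{i,k}^\circ=a_i\ol A^{-1}\rho_k^{-1}\rho_{k+1},\qquad
\Gamma_{i,k}=\Gamma_{i,k}^\circ+h(s_iI-\ol S)\Theta_k^{-1}(G_k^{-1}-I)\Theta_k\,\rho_k^{-1}\rho_{k+1}.
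\]
The $j$th diagonal entry of $\rho_k^{-1}\rho_{k+1}$ lies in $[1,\,a_jm_k/m_{k+1}]$. Therefore $\|\Gamma_{i,k}^\circ\|\le r_{i,k}$, where $r_{i,k}=a_im_k/m_{k+1}\ge\frac12$. Since $U_k\Theta_k=V_k$, \eqref{eq:cond} and \eqref{eq:ind} show that $\Theta_k$ has condition number at most $CK^{3/2}$. Consequently, by \eqref{eq:eta},
\[
\|\Gamma_{i,k}-\Gamma_{i,k}^\circ\|\le\chi h\Delta\,r_{i,k},\qquad\chi:=C\kappa K^{3/2}\eta\le\frac{\varepsilon}{12K^{3/2}\log N}.
\]
In particular, $\chi\le\frac18$ and $\chi\log N\le1$.

Unroll the recursion and write $\wh T_t=T'+T''$, where $T'$ comes from the initial value $\wh T_0=T_0/m_0$ and $T''$ from the terms $E_k$. We have $\prod_{k<t}r_{i,k}=m_0\sqrt{w_i(t)}$ and $\sum_{i>d}w_i(t)\le\min\{1,Nq^{2t}\}$. Expanding the products of the matrices $\Gamma_{i,k}$ and using (i), we obtain
\begin{align*}
\|T'\|_F&\le Ke^{\chi\tau_t}\sqrt Nq^t\le K\sqrt Ne^{-\tau_t/2},\\
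\|T'-\wh T_t^\circ\|_F&\le K(e^{\chi\tau_t}-1)\min\{1,\sqrt Ne^{-7\tau_t/8}\}\le3K\chi\log N\le\frac{\varepsilon}{4\sqrt K}.
\end{align*}
In the second line we used $e^x-1\le xe^x$. It gives the bound $eK\chi\log N$ when $\tau_t\le\log N$, and the bound $K\chi\tau_te^{-\tau_t/4}\le2K\chi$ otherwise.

By \eqref{eq:m}, $\|\Gamma_{i,k+1}\cdots\Gamma_{i,t-1}\|\le\sqrt Ne^{-3(\tau_t-\tau_{k+1})/4}$. So \eqref{eq:E} gives
\[
\|T''\|_F\le Q^Ch\sum_{k<t}e^{-3(\tau_t-\tau_k)/4}\big(e^{-\omega k}+\nu e^{-\tau_k/2}\big)
\le Q^C\nu(1+\Delta^{-1})e^{-\tau_t/2}\le\frac{\varepsilon e^{-\tau_t/2}}{4\sqrt K}.
\]
These three bounds and $\|T_t\|_F\le\sqrt N\|\wh T_t\|_F$ prove \eqref{eq:ind} at time $t$.

\medskip\noindent\textbf{Step IV: Proof of \eqref{eq:rate} and \eqref{eq:lower}.}
Lemma~\ref{lem:proj}, \eqref{eq:cond} and \eqref{eq:ind} give $\|\Pi_t-\Pi_t^\circ\|_F\le\varepsilon$. Next, the identity $\sum_{j\le d}(1-\Pi(j,j))=\sum_{i>d}\Pi(i,i)=\frac12\|\Pi-\Pi_\star\|_F^2$ implies
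\begin{equation}\label{eq:excess}
\frac\Delta4\|\Pi-\Pi_\star\|_F^2\le f(U)-L_\star\le\frac{s_1}4\|\Pi-\Pi_\star\|_F^2 .
\end{equation}
Together with \eqref{eq:split}, \eqref{eq:ind} and \eqref{eq:u}, this gives $L(\theta^{(t)})-L_\star\le Q^Ce^{-\tau_t}$. By Lemma~\ref{lem:red} the iterates converge, and their limit has loss $L_\star$.

Finally, suppose that $L(\theta^{(t)})-L_\star\le\Delta\varepsilon^2/4$. By \eqref{eq:excess}, $\|\Pi_t^\circ-\Pi_\star\|_F\le2\varepsilon$. The largest principal angle between these two subspaces then has sine at most $\sqrt2\varepsilon\le1/\sqrt2$, so its tangent $\|T_t^\circ\|$ is at most $2\varepsilon$. On the other hand, (iv) gives $\|T_t^\circ\|\ge q^t/K\ge e^{-\tau_t}/K$. This proves \eqref{eq:lower}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

By Lemma~\ref{lem:gaussian}, the singular values of $U_0$ lie in $[\frac14,2]$ except with probability $2e^{-N/32}$. Put $\zeta_t=g_t+u_t$. Steps I--III concern GD steps to which Lemma~\ref{lem:red} applies, and Step III shows that it applies to all of them.

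\medskip\noindent\textbf{Step I: A Lyapunov function.}
We have $\nabla f(U)=-(I-\Pi)SUG^{-1}$, whose norm lies between $cg$ and $Cg$. This gradient is $Cb^2$-Lipschitz along each step. So \eqref{eq:U} and \eqref{eq:r1} give
\[
f(U^+)\le f(U)-chg^2+Chu^2 .
\]
By convexity of the square, \eqref{eq:r3} gives $(u^+)^2\le(1-\omega)u^2+C\nu b^2hg^2$. Define $\mathcal E_t=f(U_t)+u_t^2/b^2$. Since $\omega/b^2=h/\nu$ and $\nu$ is small,
\begin{equation}\label{eq:lyap}
\mathcal E_{t+1}\le\mathcal E_t-ch\zeta_t^2,\qquad0\le\mathcal E_t\le2b^2 .
\end{equation}
From \eqref{eq:r1} and \eqref{eq:r3} we also get
\begin{equation}\label{eq:slow}
\|\Pi_{t+1}-\Pi_t\|_F\le Ch\zeta_t\le C\nu,\qquad|g_{t+1}-g_t|\le Cb^2h\zeta_t,\qquad\zeta_{t+1}\le2\zeta_t .
\end{equation}

\noindent\textbf{Step II: A \L ojasiewicz inequality.}
Let $\alpha_j$ be the distinct eigenvalues of $S$, and let $O_j$ be the corresponding eigenprojectors. Put $\Pi'=\sum_jO_j\Pi O_j$. Then
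\[
\tr(\Pi'-\Pi'^2)=\|\Pi-\Pi'\|_F^2\le\|S\Pi-\Pi S\|_F^2/\Delta_0^2=2g^2/\Delta_0^2 .
\]
Every eigenvalue $x$ of $\Pi'$ lies in $[0,1]$ and is within $2x(1-x)$ of an integer. If $n_j$ is an integer nearest to $\tr(O_j\Pi)$, it follows that $\sum_j|\tr(O_j\Pi)-n_j|\le4g^2/\Delta_0^2$. Hence
\begin{equation}\label{eq:loj}
e_t:=\mathcal E_t-\tfrac12\Big(\tr S-\sum_j\alpha_jn_j\Big)\qquad\text{satisfies}\qquad|e_t|\le2b^2\zeta_t^2/\Delta_0^2 .
\end{equation}
When $g\le\Delta_0/4$, each $\tr(O_j\Pi)$ is within $\frac14$ of $n_j$. By \eqref{eq:slow}, one step changes this trace by less than $\frac12$. So the integers $n_j$ are constant on every time interval on which $g_t\le\Delta_0/4$.

\medskip\noindent\textbf{Step III: The trajectory has polynomial length.}
Let $r=c\Delta_0/b^2$ with $c$ small, and call $h\zeta_k$ the length of step $k$. Each step has length at most $2\nu\le r$. We can therefore split the steps $0,\dots,t$ into consecutive blocks of length between $r$ and $2r$, with a remainder of length less than $r$. By \eqref{eq:slow}, $g$ varies by at most $\Delta_0/8$ over a block, endpoints included. Let $\mathcal D$ be the decrease of $\mathcal E$ over a block.

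If $g\ge\Delta_0/8$ throughout the block, then \eqref{eq:lyap} gives $\mathcal D\ge cr\Delta_0$. Otherwise $g\le\Delta_0/4$ throughout, and the $n_j$ are constant. The function $\varphi(x)=\operatorname{sign}(x)\sqrt{|x|}$ satisfies
\[
\frac{x-y}{2\sqrt{\max\{|x|,|y|\}}}\le\varphi(x)-\varphi(y)\le\sqrt{2(x-y)}\qquad\text{for }x>y .
\]
The left inequality and \eqref{eq:lyap}--\eqref{eq:loj} give $\varphi(e_k)-\varphi(e_{k+1})\ge c(\Delta_0/b)h\zeta_k$. Summing over the block and using the right inequality, we get $\sqrt{2\mathcal D}\ge cr\Delta_0/b$.

In both cases $\mathcal D\ge c\Delta_0^4/b^6$. There are thus at most $Cb^8/\Delta_0^4$ blocks, and
\[
\ell_{t+1}\le Cb^6/\Delta_0^3\le d_1^{1/20}.
\]
By induction, Lemma~\ref{lem:red} applies at all times. The iterates converge to a critical point $\theta_\infty$ at which $D=0$, $g=0$ and $\Phi$ has full row rank.

\medskip\noindent\textbf{Step IV: The limit is a global minimizer.}
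At $\theta_\infty$, the projector $\Pi$ commutes with $S$. Suppose that $L(\theta_\infty)>L_\star$. Then there are unit eigenvectors $x\in\operatorname{range}\Pi$ and $y\in\ker\Pi$ of $S$ with eigenvalues $s_x<s_y$. Rotate the columns of $U$ by an angle $\alpha$ in the plane of $x$ and $y$, and call the result $U(\alpha)$. Keep $\psi$ fixed, and set
\[
W_2(\alpha)=W_2+\gamma^{-1}\Phi^\top(\Phi\Phi^\top)^{-1}\big(YU(\alpha)G^{-1}-H\big).
\]
Along this smooth curve $D=0$, so the loss equals $L(\theta_\infty)-\frac12(s_y-s_x)\sin^2\alpha$. Since $\nabla L(\theta_\infty)=0$, the Hessian at $\theta_\infty$ has a negative eigenvalue.

Exclude the finitely many $\mu$ with $\det(I-\mu\nabla^2L(0))=0$. By Lemma~\ref{lem:saddle}, the initial points that lead to such a limit form a null set. By Fubini's theorem, for almost every $\xi^{(0)}$ this event has probability zero over the Gaussian weights. Hence $L(\theta_\infty)=L_\star$ with the stated probability.

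Finally, choose $t_0$ such that $g_t\le\Delta_0/4$ for all $t\ge t_0$. From then on the $n_j$ are constant, and $e_t\to0$ by \eqref{eq:loj}. So $e_t=\mathcal E_t-L_\star$. Now \eqref{eq:lyap} and \eqref{eq:loj} give $e_{t+1}\le(1-ch\Delta_0^2/b^2)e_t$, and \eqref{eq:split} gives $L(\theta^{(t)})-L_\star\le3e_t$.\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:res}}\label{app:res}

Let $x_i$ be the input tokens. Then $z_i=\beta x_i+v_iW_V$, where $v_i$ is a convex combination of tokens that does not depend on $W_V$. Since $\mathbb E\|z_i\|^2\le2d$, we have $\|z_i\|^2\le4nd/\delta$ for all $i$, except with probability $\delta/2$.

We use the following fact: a real Gaussian variable $X$ with mean $m\ne0$ satisfies $\mathbb P(|X|\le\tau|m|)\le\tau$ for $\tau\le\frac12$, whatever its variance. Indeed, at distance at least $|m|/2$ from the mean, its density is at most $2/(\sqrt{2\pi e}\,|m|)$.

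Fix $i\ne j$, and let $e,e'$ be an orthonormal basis of the span of $x_i$ and $x_j$. The $2\times2$ matrix $(z_i;z_j)[e,e']$ has independent Gaussian columns, because $W_Ve$ and $W_Ve'$ are independent. The determinant of its mean has modulus at least $\beta^2\vartheta d$. Apply the fact to the determinant with the second column replaced by its mean. Then apply it again to the full determinant, conditionally on the first column. With $\tau=\delta/(2n^2)$ and a union bound, this gives
\[
\|z_i\|\|z_j\|\sin\angle(z_i,z_j)\ge\tau^2\beta^2\vartheta d\qquad\text{for all }i\ne j,
\]
except with probability $\delta/2$. All the numbers $\|z_i\|^2/d$ and $\sin^2\angle(z_i,z_j)$ are then at least $\sigma=(\beta\vartheta\delta/(2n))^C$.

We finish with the standard Hermite argument, as in \cite{nm}. Let $\mathcal C$ be the Gram matrix of the vectors $z_i/\|z_i\|$. For even $k\ge2$, the squared $k$th normalized Hermite coefficient of the ReLU is $((k-3)!!)^2/(2\pi k!)\ge ck^{-5/2}$. Entrywise powers of $\mathcal C$ are positive semidefinite, so
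\[
\lambda\ge c\sigma k^{-5/2}\lambda_{\min}(\mathcal C^{\odot k}).
\]
Take the smallest even $k\ge2\sigma^{-1}\log(2n)$. The off-diagonal entries of $\mathcal C^{\odot k}$ are at most $e^{-k\sigma/2}\le1/(2n)$. Hence $\lambda_{\min}(\mathcal C^{\odot k})\ge\frac12$, and the claim follows.\hfill$\blacksquare$

\section{Technical Tools Used in the Proofs}

\begin{lemma}[{\cite[Cor.~5.35]{vershynin}, \cite[Thm.~3.3]{sst}}]\label{lem:gaussian}
Let $\Omega\in\R^{l\times k}$ be standard Gaussian with $l\ge k$, and let $x>0$. With probability at least $1-2e^{-x^2/2}$, its singular values are within $\sqrt k+x$ of $\sqrt l$. If $l=k$, then $\mathbb P(\|\Omega^{-1}\|\ge x)\le2.35\sqrt k/x$.
\end{lemma}

\begin{lemma}\label{lem:proj}
Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the ranges of rank-$d$ matrices $V,V'\in\R^{N\times d}$. Then $\|\Pi-\Pi'\|_F\le\sqrt2\,\|V-V'\|_F/\sigma_{\min}(V')$.
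\end{lemma}

\begin{proof}
We have $\|\Pi-\Pi'\|_F=\sqrt2\|(I-\Pi)\Pi'\|_F$ and $(I-\Pi)\Pi'=(I-\Pi)(V'-V)V'^\dagger$.
\end{proof}

The last lemma is a version of the result of \cite{lee} that needs no global bound on the Hessian.

\begin{lemma}\label{lem:saddle}
Let $L$ be real analytic on a Euclidean space, with $\det(I-\mu\nabla^2L(0))\ne0$. The initial points from which GD converges to a critical point with a negative Hessian eigenvalue form a null set.
\end{lemma}

\begin{proof}
Let $\mathcal G(\theta)=\theta-\mu\nabla L(\theta)$. Its Jacobian determinant is analytic and not identically zero. So $\mathcal G$ is a local diffeomorphism outside a closed null set, and preimages of null sets under $\mathcal G$ are null.

At a critical point as in the statement, the symmetric matrix $I-\mu\nabla^2L$ has norm $\varrho>1$. Let $\mathcal V$ be the sum of its eigenspaces with eigenvalue of modulus $\varrho$, and let $\varrho'<\varrho$ be its norm on $\mathcal V^\perp$. Choose $\iota>0$ with $\varrho-2\iota>\max\{1,\varrho'+2\iota\}$. Take a closed ball around the point on which the Jacobian of $\mathcal G$ is within $\iota$ of this matrix.

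Suppose that the difference $v$ of two points of the ball satisfies $\|v_{\mathcal V^\perp}\|\le\|v_{\mathcal V}\|$. Then so does the difference of their images, and $\|v_{\mathcal V}\|$ grows by a factor of at least $\varrho-2\iota$. The closed set of points whose orbits stay in the ball therefore meets each translate of $\mathcal V$ at most once, so it is null. The interiors of countably many such balls cover all the critical points in question. An orbit that converges to one of these points eventually stays in one of the balls, which proves the lemma.
\end{proof}

\end{document}
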